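\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tC}{\boldsymbol{\mathcal C}}
\newcommand{\tM}{\boldsymbol{\mathcal M}}
\newcommand{\tW}{\boldsymbol{\mathcal W}}
\newcommand{\A}{\mathbf A}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{A short convergence proof of the alternating proximal gradient method for sparse nonnegative Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse nonnegative Tucker decomposition (NTD) represents multi-way data by a small core and one factor matrix per mode, all nonnegative and sparse. Xu computes it by an alternating proximal gradient method (APG) with extrapolation, and proves that the whole sequence of iterates converges to a stationary point. This paper gives a short proof of that theorem under the same hypotheses. The sum of all future squared steps is bounded by a power of the last few steps, and one comparison with an integral then gives finite length. The only non-elementary input is the classical {\L}ojasiewicz inequality for a polynomial. The proof needs no nonsmooth Kurdyka--{\L}ojasiewicz theory, no Lyapunov function and no monotonicity of the objective. It also covers APG without its re-update step, with missing values, and with bound constraints.
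\end{abstract}

\section{Introduction}
Data indexed by several variables, such as position, time and frequency, form a \emph{tensor}. A Tucker decomposition approximates a tensor by a smaller core multiplied by a matrix along each mode \cite{KB}. In sparse nonnegative Tucker decomposition (NTD), the core and the matrices are kept nonnegative and are penalized in the $\ell_1$ norm, which makes them easier to interpret \cite{MHA}.

This paper concerns the alternating proximal gradient method (APG) that Xu \cite{Xu} designed for sparse NTD. The main theorem of \cite{Xu} says that the iterates converge to a stationary point. It is easy to show that the squares of the step lengths are summable. The difficulty is to sum the lengths themselves, because an extrapolated step need not decrease the objective by a multiple of its squared length.

\subsection{Related work}
The proof in \cite{Xu} adapts the analysis of Xu and Yin \cite{XY13} to an order in which the core is updated several times per sweep. It first shows that limit points are stationary. It then applies the nonsmooth Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDL} near one of them, using a re-update step to keep the objective monotone. The result is a quadratic recursion between weighted step lengths. This is made linear by Cauchy--Schwarz and Young inequalities with tuned constants, inside an induction that keeps the iterates in a small ball. Xu and Yin \cite[Theorem 2.7 and Remark 2.2]{XY17} later treated all essentially cyclic orders. They again assume monotonicity, and they solve the recursion in a separate lemma \cite[Lemma 2.5]{XY17}.

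The other established route extends the abstract descent theorems of \cite{ABS,BST} to inertial methods \cite{Ochs,HGP,HPG}. One builds a Lyapunov function on an enlarged space, checks its decrease, its subgradient bound and its KL property, and invokes an abstract theorem whose proof contains the summation argument. Varying Lipschitz constants need extra care. In our notation, \cite[Theorem 8]{HPG} asks for either restarts or $\delta^2<L_d/L_u$, while \cite[Theorem 10]{Ochs} lets the Lyapunov function depend on a further sequence of parameters. Recent work on nonmonotone descent \cite{LMS} applies the nonsmooth KL inequality at running maxima of the objective.

The ingredients used below have the following sources. The one-step estimate \eqref{eq:step} is that of \cite[Lemma 2.3]{BT} and \cite[Lemma 2.1]{XY13}. Its summed form, and subgradient bounds like \eqref{eq:grad}, appear in \cite{Xu,XY17,HPG}. Making the {\L}ojasiewicz inequality uniform on the cluster set goes back to \cite{AB,BST}. Transferring it to a constraint set through a parametrization is done in \cite[Proposition 2.2]{SU}, and with the entrywise square in \cite{CS}. Deducing integrability from a bound on the tails of a square integral is a device from parabolic equations; see Feireisl and Simondon \cite[Lemma 7.1]{FS}. Its discrete form amounts to Dini's theorem on the remainders of a series \cite[\S39]{Knopp}. We prove all of these steps in the form in which we need them.

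\subsection{Overview of notation and tools}
The mode-$n$ product of a tensor and a matrix is written $\times_n$; see \cite{KB}. Arrays are identified with vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Inequalities, maxima, square roots and the product $\odot$ act entrywise. Constants in $O(\cdot)$ do not depend on the iteration index.

Beyond calculus we use one result, the classical gradient inequality \cite{Loj}, \cite[Proposition 6.8]{BM}. It is the smooth, unconstrained case of the KL inequality that is quoted in \cite{Xu}.

\begin{theorem}[{\L}ojasiewicz]\label{thm:loj}
Let $p:\R^q\to\R$ be real analytic, for example a polynomial, and let $\bar u\in\R^q$. There are $\gamma>0$ and $\theta\in(0,1)$ such that
$|p(u)-p(\bar u)|^\theta\le\gamma\|\nabla p(u)\|$
for all $u$ in an open neighborhood of $\bar u$.
\end{theorem}

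\subsection{Contributions}
Given $\tM\in\R_+^{I_1\times\cdots\times I_N}$, the sparse NTD problem is
\begin{equation}\label{eq:ntd}
\min_{\tC\ge0,\ \A\ge0}\ F(\tC,\A)=\ell(\tC,\A)+\lambda_c\|\tC\|_1+\sum_{n=1}^N\lambda_n\|\A_n\|_1,
\end{equation}
where $\tC\in\R^{R_1\times\cdots\times R_N}$, $\A=(\A_1,\dots,\A_N)$ with $\A_n\in\R^{I_n\times R_n}$, and
\[
\ell(\tC,\A)=\tfrac12\|\tC\times_1\A_1\cdots\times_N\A_N-\tM\|^2 .
\]
We reprove Xu's convergence theorem for \eqref{eq:ntd} with two simplifications.

First, we telescope a power of the \emph{tail of the series of squared steps}, where the proofs above telescope a function of the objective gap or of a Lyapunov gap. A tail decreases automatically, and its decrement is exactly its first term. So there is no decreasing function to construct, no recursion to solve and no constant to tune.

Second, $F$ is a polynomial on the nonnegative orthant, and the substitution $x=u\odot u$ annihilates the multipliers of the constraints. Theorem \ref{thm:loj} therefore replaces nonsmooth KL theory. The same multipliers show that the limit is stationary, so a separate analysis of subsequences is not needed.

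\subsection{Outline}
Section \ref{sec:ntd} states the algorithm and the theorem. Section \ref{sec:ext} treats two variants, and section \ref{sec:end} concludes. The proof is in Appendix \ref{app}.

\section{Sparse nonnegative Tucker decomposition}\label{sec:ntd}

\subsection{APG for sparse NTD}
We recall \cite[Algorithm 1]{Xu}. Choose $(\tC^0,\A^0)$, and set $\A^{-1}=\A^0$ and $\tC^{1,-1}=\tC^{1,0}=\tC^0$. Iteration $k\ge1$ performs the following three steps for $n=1,\dots,N$, with weights $\omega_c^{k,n},\omega_n^k\ge0$.
\begin{enumerate}
\item \emph{Core.} Let $L_c^{k,n}$ be a Lipschitz constant of $\nabla_{\tC}\ell(\cdot,\A^k_{j<n},\A^{k-1}_{j\ge n})$, and set
\begin{align*}
\hat{\tC}&=\tC^{k,n-1}+\omega_c^{k,n}(\tC^{k,n-1}-\tC^{k,n-2}),\\
\tC^{k,n}&=\max\Big(0,\ \hat{\tC}-\big[\nabla_{\tC}\ell(\hat{\tC},\A^k_{j<n},\A^{k-1}_{j\ge n})+\lambda_c\big]/L_c^{k,n}\Big).
\end{align*}
\item \emph{Factor.} Let $L_n^k$ be a Lipschitz constant of $\nabla_{\A_n}\ell(\tC^{k,n},\A^k_{j<n},\cdot,\A^{k-1}_{j>n})$, and set
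\begin{align*}
\hat{\A}_n&=\A_n^{k-1}+\omega_n^k(\A_n^{k-1}-\A_n^{k-2}),\\
\A_n^k&=\max\Big(0,\ \hat{\A}_n-\big[\nabla_{\A_n}\ell(\tC^{k,n},\A^k_{j<n},\hat{\A}_n,\A^{k-1}_{j>n})+\lambda_n\big]/L_n^k\Big).
\end{align*}
\item \emph{Re-update.} If steps 1 and 2 together increased $F$, discard them and repeat both with zero weights.
\end{enumerate}
The iteration ends with $\tC^k=\tC^{k+1,0}=\tC^{k,N}$ and $\tC^{k+1,-1}=\tC^{k,N-1}$. All symbols denote the values finally retained. In particular $L_n^k$ is a Lipschitz constant for the retained core, as it is in the proof in \cite{Xu}.

\subsection{Convergence results}
Collect the variables in a vector $x=(\tC,\A_1,\dots,\A_N)$ with $N+1$ blocks. As in \cite{Xu}, a point $\bar x\ge0$ is \emph{stationary} if the $\ell_1$ part of $F$ has a subgradient $g$ at $\bar x$ such that $\langle\nabla\ell(\bar x)+g,x-\bar x\rangle\ge0$ for all $x\ge0$.

\begin{theorem}[Xu \cite{Xu}]\label{thm:main}
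Let $\lambda_c,\lambda_1,\dots,\lambda_N>0$, and let $\tW^k=(\tC^k,\A^k)$ be the iterates of APG. Suppose that, for some $0<L_d\le L_u$ and $0<\delta<1$ and for all $k$ and $n$,
\begin{enumerate}
\item $L_c^{k,n}$ and $L_n^k$ lie in $[L_d,L_u]$;
\item $\omega_c^{k,n}\le\delta\sqrt{L_c^{k,n-1}/L_c^{k,n}}$ and $\omega_n^k\le\delta\sqrt{L_n^{k-1}/L_n^k}$, with $L_c^{k,0}=L_c^{k-1,N}$.
\end{enumerate}
Then $\sum_k\|\tW^k-\tW^{k-1}\|<\infty$, and $\tW^k$ converges to a stationary point of \eqref{eq:ntd}.
\end{theorem}

\begin{remark}
A re-update only replaces two weights by zero, which preserves condition 2. Our proof uses nothing else about it. The theorem therefore remains true if step 3 is omitted or is triggered by any other rule.
\end{remark}

\subsection{Reformulation with a single index}\label{sec:single}
Let $\lambda$ be the vector equal to $\lambda_c$ on the entries of $\tC$ and to $\lambda_n$ on those of $\A_n$. The polynomial
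\[
f(x)=\ell(x)+\langle\lambda,x\rangle
\]
equals $F(x)$ for $x\ge0$. Since $\lambda$ is a subgradient of the $\ell_1$ part at every nonnegative point, $\bar x\ge0$ is stationary if
\begin{equation}\label{eq:stat}
\langle\nabla f(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\ge0 .
\end{equation}

Number the retained block updates $t=1,2,\dots$. Let update $t$ act on block $b(t)$, with constant $L_t$ and weight $\omega_t$, and let it produce the point $x^t$. Put $d^t=x^t-x^{t-1}$ and $m=2N$, so that $\tW^k=x^{mk}$. For $t>m$, let $t'$ be the previous update of the same block. Steps 1 and 2 both read
\begin{equation}\label{eq:update}
y^t=x^{t-1}+\omega_td^{t'},\qquad
x^t_b=\max\big(0,\ y^t_b-\nabla_bf(y^t)/L_t\big),\qquad b=b(t),
\end{equation}
and $x^{t-1},y^t,x^t$ agree outside block $b$. The proof uses only \eqref{eq:update} and the following properties.
\begin{itemize}
\item[(P1)] The polynomial $f$ is convex in each block. On the feasible set it is nonnegative and has bounded sublevel sets.
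\item[(P2)] Any $m$ consecutive updates include every block. Hence $x^t$ is feasible for $t\ge m$, and the injective map $t\mapsto t'$ satisfies $t-m\le t'<t$.
\item[(P3)] $L_t\in[L_d,L_u]$ is a Lipschitz constant of $\nabla_{b(t)}f$ in block $b(t)$, the other blocks being those of $x^{t-1}$. Also $L_t\omega_t^2\le\delta^2L_{t'}$ for $t>m$.
\end{itemize}
Here (P1) holds because $\ell$ is a linear least squares function of each block and $\lambda>0$. Property (P2) comes from the updating order, and (P3) restates the hypotheses.

\section{Extensions}\label{sec:ext}
Two variants of APG in \cite{Xu} are covered by the same proof, under conditions 1 and 2 of Theorem \ref{thm:main}. Neither is used in Appendix \ref{app}.

\subsection{Missing values}
When $\tM$ is only partly observed, Xu's method ends each iteration by replacing the unobserved entries $z$ of $\tM$ with the corresponding entries of $\tC^k\times_1\A_1^k\cdots\times_N\A_N^k$. Regard $z$ as one more block of variables of $f$. The new entries are nonnegative, so the replacement is \eqref{eq:update} with $L_t=1$ and $\omega_t=0$. Properties (P1)--(P3) hold with $m=2N+1$, once $[L_d,L_u]$ is enlarged to contain $1$. Hence the iterates converge to a point satisfying \eqref{eq:stat}. The residual at the limit vanishes on the unobserved entries, so the limit is stationary for the problem that fits only the observed ones.

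\subsection{Bound constraints}
When the parameter $\lambda_c$ or $\lambda_n$ of a block is zero, Xu's method projects the entries of that block onto an interval $[0,\beta]$. Properties (P1)--(P3) still hold. The proof uses \eqref{eq:comp} only through two consequences: $\langle v^s,x_b-x_b^s\rangle\ge0$ for every feasible $x$, and $v^s$ vanishes on the entries of $x^s_b$ that are not at a bound. Both hold for projection onto a box. For the bounded entries, replace $x_i=u_i^2$ in section \ref{app:global} by $x_i=\beta\sin^2u_i$, taking $u_i^t\in[0,\pi/2]$. This map is analytic and its derivative vanishes at both bounds, so \eqref{eq:gap} follows as before. The iterates thus converge to a stationary point of the bound-constrained problem.

\section{Conclusions}\label{sec:end}
The convergence of APG for sparse NTD follows from one summed descent estimate, one gradient estimate and the classical {\L}ojasiewicz inequality. Once the argument is run on tails of squared steps, the extrapolation and the repeated core updates affect only the constants, and the objective need not be monotone.

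\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}
In the notation of section \ref{sec:single}, put
\[
a_t=\frac{L_t}{2}\|d^t\|^2\quad(t\ge1),\qquad
\eps_t=(a_{t-2m+1}+\dots+a_t)^{1/2}\quad(t\ge2m).
\]
By (P3), the weights $\omega_t$ are bounded, and $\|d^j\|=O(\eps_t)$ for $t-2m<j\le t$. We will show that $\sum_t\eps_t<\infty$.

\subsection{Square summability}
For $s>m$ and $b=b(s)$, define the multiplier
\[
v^s=\nabla_bf(y^s)+L_s(x^s_b-y^s_b).
\]
With $\xi=y^s_b-\nabla_bf(y^s)/L_s$ we have $x^s_b=\max(0,\xi)$ and $v^s=L_s\max(0,-\xi)$. Hence
\begin{equation}\label{eq:comp}
v^s\ge0,\qquad v^s\odot x^s_b=0,
\end{equation}
and so $\langle v^s,d^s_b\rangle=-\langle v^s,x^{s-1}_b\rangle\le0$. Expand $f$ at $y^s$ in block $b$, bounding $f(x^s)$ above by the Lipschitz condition and $f(x^{s-1})$ below by convexity. Then use $\langle v^s,d^s_b\rangle\le0$ and (P3):
\begin{align}
f(x^s)-f(x^{s-1})
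&\le\langle\nabla f(y^s),d^s\rangle+\frac{L_s}{2}\|y^s-x^s\|^2\notag\\
&\le L_s\langle y^s-x^s,d^s\rangle+\frac{L_s}{2}\|y^s-x^s\|^2\notag\\
&=\frac{L_s}{2}\|y^s-x^{s-1}\|^2-a_s\ \le\ \delta^2a_{s'}-a_s.\label{eq:step}
\end{align}
Sum over $t<s\le T$, where $t\ge2m$. By (P2) the indices $s'$ are distinct and lie in $(t-m,T]$, so $\sum_s a_{s'}\le\eps_t^2+\sum_s a_s$. Therefore
\begin{equation}\label{eq:sum}
f(x^T)+(1-\delta^2)\sum_{s=t+1}^Ta_s\le f(x^t)+\eps_t^2 .
\end{equation}
Taking $t=2m$ and using (P1), we see that $\{x^t\}$ is bounded and $\sum_s a_s<\infty$. In particular $\{y^t\}$ is bounded and $\eps_t\to0$. Letting $T\to\infty$ and then $t\to\infty$ in \eqref{eq:sum} gives $\limsup f(x^T)\le\liminf f(x^t)$. Thus $f(x^t)$ has a finite limit $f^*$.

\subsection{Gradient estimate}
Let $t\ge2m$, fix a block $b$, and let $s\le t$ be its latest update. Then $x^t_b=x^s_b$, and (P2) gives $s>t-m$ and $s'>t-2m$. Hence both
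\[
x^s-y^s=d^s-\omega_sd^{s'}\qquad\text{and}\qquad x^t-x^s=\sum_{j=s+1}^td^j
\]
have norm $O(\eps_t)$. Since $\nabla f$ is Lipschitz on bounded sets,
\[
\|\nabla_bf(x^t)-v^s\|\le\|\nabla f(x^t)-\nabla f(y^s)\|+L_u\|x^s-y^s\|=O(\eps_t).
\]
Stack these multipliers $v^s$, one for each block, into a vector $w^t$. By \eqref{eq:comp},
\begin{equation}\label{eq:grad}
w^t\ge0,\qquad w^t\odot x^t=0,\qquad \|\nabla f(x^t)-w^t\|=O(\eps_t).
\end{equation}

\subsection{Global convergence}\label{app:global}
Consider the polynomial $p(u)=f(u\odot u)$ and the bounded sequence $u^t=\sqrt{x^t}$, $t\ge2m$. By \eqref{eq:grad} we have $u^t\odot w^t=0$, so
\[
\|\nabla p(u^t)\|=2\|u^t\odot\nabla f(x^t)\|=2\|u^t\odot(\nabla f(x^t)-w^t)\|=O(\eps_t).
\]
The cluster points of $\{u^t\}$ form a compact set on which $p=f^*$. Cover it by finitely many of the neighborhoods that Theorem \ref{thm:loj} provides at its points. For large $t$, the point $u^t$ lies in one of them and $|p(u^t)-f^*|\le1$. We may therefore raise the finitely many exponents to a common $\theta\in[\frac12,1)$, and for large $t$ we get
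\begin{equation}\label{eq:gap}
|f(x^t)-f^*|^\theta=O(\eps_t).
\end{equation}

Now let $r_t=\sum_{s\ge t}\eps_s^2$. Each $a_j$ occurs in at most $2m$ of the terms $\eps_s^2$. Use \eqref{eq:sum} with $T\to\infty$, and then \eqref{eq:gap} together with $\eps_t\to0$ and $1/\theta\le2$:
\[
r_t\le2m\Big(\eps_t^2+\sum_{j>t}a_j\Big)=O\big(\eps_t^2+|f(x^t)-f^*|\big)=O\big(\eps_t^{1/\theta}\big).
\]
So there are $K$ and $t_0$ with $r_t^\theta\le K\eps_t$ for all $t\ge t_0$. Since $\eps_t^2=r_t-r_{t+1}$, every such $t$ with $\eps_t>0$ satisfies
\[
\eps_t=\frac{r_t-r_{t+1}}{\eps_t}\le K\,\frac{r_t-r_{t+1}}{r_t^\theta}\le K\int_{r_{t+1}}^{r_t}\rho^{-\theta}\,d\rho .
\]
Summing over $t$ and using $\theta<1$ gives
\[
\sum_{t\ge t_0}\eps_t\le K\int_0^{r_{t_0}}\rho^{-\theta}\,d\rho<\infty .
\]
Hence $\sum_t\|d^t\|<\infty$. The sequence $\{x^t\}$ and its subsequence $\{\tW^k\}$ therefore have finite length and converge to some $\bar x\ge0$. Finally, for every $x\ge0$, \eqref{eq:grad} gives
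\[
\langle\nabla f(\bar x),x-\bar x\rangle=\lim_{t\to\infty}\langle w^t,x-x^t\rangle=\lim_{t\to\infty}\langle w^t,x\rangle\ge0 .
\]
This is \eqref{eq:stat}, so $\bar x$ is stationary. \qed

\end{document}
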